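# On the Number of Subproblems Needed to Compute the Secrecy Capacity of MIMO Wiretap Channels: Lower Bounds and an Accelerated Best Response Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Ottersten and Tran compute the secrecy capacity of the multiple-input multiple-output (MIMO) wiretap channel, under sum, per-antenna and interference power constraints, by solving a sequence of convex subproblems. These are either difference-of-convex (DC) steps or best responses to a noise covariance. This paper asks how many are necessary when each receiver has at most $m$ antennas. We consider deterministic methods that know the channel, use one of the two types of subproblem, and access the constraints only through it. For $n\le m^2/2400$, we prove that any such method has worst-case error $\Omega(\min\{m/n^2,m^2/n^3\})$ after $n$ subproblems. We then give a method, based on exact best responses, whose guarantee does not depend on the channel gains or the power budgets. Together, the results show that for $m^{-4}\le\epsilon\le1/\ln^2m$, the number of best responses needed for accuracy $\epsilon$ is
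$$\Theta\big(\min\{(m/\epsilon)^{1/2},\,(m^2/\epsilon)^{1/3}\}\big).$$
By comparison, the partial best response algorithm of those authors can need $\Omega(m/\epsilon)$.

*Index Terms* – MIMO, wiretap channel, secrecy capacity, best response, oracle complexity, lower bound.

## I. Introduction

A radio signal reaches every receiver within range. Physical layer security protects it by exploiting the difference between the intended channel and that of an eavesdropper. The basic model is Wyner's wiretap channel [1], whose secrecy capacity in the Gaussian MIMO case was characterized in [2], [3]. Evaluating this capacity under a sum power constraint (SPC), per-antenna power constraints (PAPCs) and interference power constraints (IPCs) generally requires a numerical method.

Barrier methods for a minimax form of the problem were developed in [4], [5]. A second family of methods leaves the constraints to an inner convex solver, which is called once per iteration. It includes the alternating optimization of [6] and two methods of Mukherjee, Ottersten and Tran [7]: an accelerated DC algorithm (ADCA) and a partial best response algorithm (PBRA). The later paper [8] studies the global optimality of stationary points under the SPC and proposes an accelerated gradient projection method. In [7], [8], speed is demonstrated by simulation, and no iteration bound is given.

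General optimization theory supplies a partial answer. The PBRA is mirror descent with a log-determinant kernel, so the theory of relative smoothness [9], [10] bounds its error after $n$ iterations by $O(m\ln n/n)$. A tight analysis of mirror descent with logarithmic barriers appears in [11]. Relative smoothness alone does not permit acceleration [12], even for the entropy kernel [13]. However, the hard functions in these papers do not come from wiretap channels. We know of no earlier lower bound or accelerated rate for the subproblems of [7].

In this paper we determine how far the outer iteration can be improved. With at most $m$ antennas at each receiver, the contributions are the following.

- We exhibit a channel on which the PBRA has error at least $m/(4n+3)$ after $n$ iterations.
- We prove the lower bound $\Omega(\min\{m/n^2,m^2/n^3\})$ for $n\le m^2/2400$. It covers every deterministic method that accesses the constraints only through best responses, or only through DC steps. The hard instances have $O(n)$ IPCs.
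- We give a best response method whose number of subproblems matches this bound, up to a constant factor, for accuracies between $m^{-4}$ and $1/\ln^2m$. The optimal exponent changes from $1/2$ to $1/3$ at $\epsilon=1/m$, so Nesterov's usual rate is not the limit.

The lower bound adapts the resisting oracle of [14], [15] to wiretap instances. The method uses Nesterov's estimate sequences [16] inside trust regions, the latter as in matrix scaling [17]. Its potential function is inspired by AdaGrad [18] and width reduction [19], and it damps each step after seeing the answer, as in [20]. A cubic rate also arises, by a different mechanism, in smooth minimization over an $\ell_1$ ball [21].

*Notation:* $|A|$, $A^\dagger$, $\|A\|$ and $\|A\|_F$ are the determinant, conjugate transpose, spectral norm and Frobenius norm. The semidefinite order is $\succeq$, and $\mathbf e_a$ is a standard basis vector. Rates are in nats. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

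## II. System Model

Alice, Bob and Eve have $N_t$, $N_r$ and $N_e$ antennas, where $N_r,N_e\le m$. Bob and Eve receive $H_bx$ and $H_ex$ in white complex Gaussian noise of unit variance. The secrecy capacity is
$$C_s=\max_{X\in\mathcal X}C_s(X),\qquad C_s(X)=\ln|I+H_bXH_b^\dagger|-\ln|I+H_eXH_e^\dagger|,\tag{1}$$
where
$$\mathcal X=\{X\succeq0:\ \operatorname{tr}X\le P_0,\ \operatorname{tr}(W_lX)\le P_l,\ l=1,\dots,N_p\}\tag{2}$$
with $W_l\succeq0$ and $P_l\ge0$. This form includes PAPCs and IPCs.

Let $N=N_r+N_e$, and let $H$ stack $H_b$ above $H_e$. Partition $N\times N$ matrices into blocks of sizes $N_r$ and $N_e$. We write $A_d$ for the block diagonal part of $A$ and $A_o=A-A_d$. Let $\mathcal L$ be the space of Hermitian $Y$ with $Y_d=0$, and let $\mathcal K=\{I-Y:Y\in\mathcal L,\ \|Y\|<1\}$ be the set of nonsingular joint noise covariances. Define
$$f(K,X)=\ln|K+HXH^\dagger|-\ln|K|-\ln|I+H_eXH_e^\dagger|.$$
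The minimax formula [2]–[5], in the form used in [7, Sec. III-B], states that
$$C_s=\inf_{K\in\mathcal K}g(K),\qquad g(K)=\max_{X\in\mathcal X}f(K,X).\tag{3}$$
Singular $K$ can be omitted here, since they are approached by $(1-\delta)K+\delta I$.

We use two further facts recorded in [7]. First, $f(K,X)\ge C_s(X)$. Second, $f(K,X)+\ln|K|$ is jointly concave, being the log-determinant of a Schur complement. Monotonicity of the determinant also gives
$$g(K')\le g(K)+N\ln(1/\alpha)\quad\text{if }K'\succeq\alpha K,\ 0<\alpha\le1.\tag{4}$$

A *method* knows the channel, may compute without limit, and learns about $\mathcal X$ through queries of one of two types.

- A **best response query** submits $K\in\mathcal K$ and receives a maximizer of $f(K,\cdot)$ over $\mathcal X$. This also reveals $g(K)$.
- A **DC query** submits a Hermitian $\Gamma$ and receives a maximizer of $\ln|I+H_bXH_b^\dagger|-\operatorname{tr}(\Gamma H_eXH_e^\dagger)$ over $\mathcal X$.

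If there are several maximizers, any one may be returned. The PBRA makes best response queries. The ADCA and alternating optimization, started at zero, make DC queries.

## III. Lower Bounds for MIMO Wiretap Channels

### A. The Partial Best Response Algorithm

The PBRA starts at $K_0=I$. Given a best response $X_n$ to $K_n$, it takes $K_{n+1}$ to minimize $\operatorname{tr}((K_n+HX_nH^\dagger)^{-1}K)-\ln|K|$ over $\mathcal K$. Its estimate of the capacity is $g(K_n)$.

**Lemma 1.** *Let $H_b=H_e=I_m$, with the SPC $P_0=m$ as the only constraint. Then $g(K_n)-C_s\ge m/(4n+3)$ for every $n\ge0$.*

*Proof:* See Appendix A.

### B. Arbitrary Methods

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le n\le m^2/2400$, and let a deterministic method make at most $n$ queries, all of one fixed type. Then there are a channel, two sets of the form (2), and answers that are correct for both sets, such that the two secrecy capacities differ by at least*
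$$c_0\min\{m/n^2,\ m^2/n^3\}.$$
*The channel has $N_r,N_e\le m$ and $N_t\le2m$. The two sets have the same $P_0\le2N_t$ and $O(n)$ IPCs. For DC queries, the channel is degraded.*

*Proof:* See Appendix B.

Any estimate of $C_s$ is therefore wrong by at least half this amount on one of the instances. Likewise, an output covariance that is feasible for both falls short of the larger capacity by the full amount.

The idea is to divide the antennas into groups, which form the vertices of a bipartite graph. Each edge carries a hidden sign, and each query reveals only one sign. For $n$ up to the order of $m$, the graph can be a matching. Beyond that point its degree must grow like $n/m$, which changes the exponent.

**Remark 3.** The theorem covers every deterministic choice of extrapolation, step size or memory in the outer iteration. It does not cover methods that read the constraint matrices, such as [4], [5], or methods that mix the two query types.

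## IV. Accelerated Best Response Method

### A. Local Coordinates

Fix a center $K_c\in\mathcal K$. For $Y\in\mathcal L$ with $\|Y\|<1$, define
$$F=(2K_c^{-1}-I)^{1/2},\quad Q(Y)=(I+Y)(I-Y)^{-1},\quad K[Y]=2\big(I+FQ(Y)F\big)^{-1}.\tag{5}$$
Let $J=\operatorname{diag}(I,-I)$ and $\mathcal Q=\{Q\succ0:JQJ=Q^{-1}\}$. Both $Y\mapsto Q(Y)$ and $K\mapsto2K^{-1}-I$ are bijections onto $\mathcal Q$. Since $F\in\mathcal Q$, the map $Q\mapsto FQF$ permutes $\mathcal Q$. Hence $K[Y]$ ranges over all of $\mathcal K$, and $K[0]=K_c$.

Write $\tilde g(Y)=g(K[Y])$ and $\varphi_X(Y)=f(K[Y],X)$. Put $\Sigma=HXH^\dagger$ and $V=F\Sigma(2I+\Sigma)^{-1}F$, so that $0\preceq V\preceq F^2$. Substituting (5) shows that $\varphi_X(Y)$ is a constant plus $\ln|I+VQ(Y)|$. With $A=2(I+V)^{-1}-I$, this gives
$$\varphi_X(Y)=\varphi_X(0)+\ln|I-AY|-\ln|I-Y|,\qquad K_c-I\preceq A\preceq I.\tag{6}$$
In particular, $\|A\|\le1$ and $A_d\succeq0$. The gradient of (6) over all Hermitian matrices is
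$$G_X(Y)=(I-Y)^{-1}-(I-AY)^{-1}A.\tag{7}$$
It is positive semidefinite, because differentiating $\ln|I+VQ(Y)|$ expresses it as
$$2(I-Y)^{-1}V^{1/2}\big(I+V^{1/2}Q(Y)V^{1/2}\big)^{-1}V^{1/2}(I-Y)^{-1}.$$

Set $r=10^{-2}$, $r_0=10^{-3}$ and $\mathcal B=\{Y\in\mathcal L:\|Y\|\le r_0\}$.

**Lemma 4.** *Let $Y,E\in\mathcal L$ with $\|Y\|,\|Y+E\|\le r$, and let $G=G_X(Y)$. Then $\|G_o\|\le1.03$ and*
$$\tfrac16\operatorname{tr}(GE^2)-\|E\|^2\|G_o\|_F^2\le\varphi_X(Y+E)-\varphi_X(Y)-\operatorname{tr}(GE)\le2\operatorname{tr}(GE^2)\le3\|E\|_F^2.\tag{8}$$
*If $X$ is a best response to $K[Y]$, then also*
$$\tilde g(Y+E)\le\tilde g(Y)+\operatorname{tr}(GE)+8\|E\|_F^2.\tag{9}$$

*Proof:* See Appendix C.

In (8), the slope is $G_o$ and the curvature is $G_d$. Since $G\succeq0$, a large slope always comes with curvature. This curvature accumulates in a matrix with only $N$ eigenvalues, although there are $2N_rN_e$ real variables. This is the source of the exponent $1/3$.

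The next lemma turns near-optimality on $\mathcal B$ into global near-optimality.

**Lemma 5.** *Suppose that $K_c\succeq\delta I$ with $\delta>0$, and that $\varphi_X\ge\varphi_X(0)-\xi$ on $\mathcal B$. Then*
$$\inf_{K\in\mathcal K}f(K,X)\ge\varphi_X(0)-\xi/r_0-2\ln(2/\delta)\lfloor8\xi/r_0\rfloor.$$

*Proof:* See Appendix D.

### B. Algorithm Description

The method runs in phases. For a phase of $n$ steps, put $L=300$, $\mu=16L/n$ and
$$\hat M=\mu M(M+\mu I)^{-1},\qquad\Phi(M)=\operatorname{tr}\hat M^{1/2}.$$
The phase is *long* if $n\ge9N$, and then we set $\tau=2N\sqrt\mu/n$ and $\mu_0=18\tau^2$. Otherwise it is *short*, and we set $\tau=0$ and $\mu_0=\mu$.

**Algorithm 1: One phase with center $K_c$**

1. Query $K_c$. Set $U_0=Z_0=0$, $M_0=\mu_0I$ and $\psi_0(Y)=\mu_0\|Y\|_F^2$. Perform Steps 2–5 for $t=0,\dots,n-1$.
2. Set $Y_t=U_t+(Z_t-U_t)/n$. Query $K[Y_t]$ to obtain $X_t$, and set $G_t=G_{X_t}(Y_t)$. Also query $K[Y_t-G_{t,o}/L]$.
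3. In a short phase, set $a_t=1$. In a long phase, take the largest $a_t\le1$ with $\Phi(M_t+a_tG_{t,d}/6)\le\Phi(M_t)+\tau$. Set $M_{t+1}=M_t+a_tG_{t,d}/6$.
4. With $\ell_t(Y)=\tilde g(Y_t)+\operatorname{tr}(G_t(Y-Y_t))$, set
$$\psi_{t+1}(Y)=\psi_t(Y)+a_t\big[\ell_t(Y)+\tfrac16\operatorname{tr}(G_t(Y-Y_t)^2)\big].$$
Let $Z_{t+1}$ minimize $\psi_{t+1}$ on $\mathcal B$, and set $D_t=Z_{t+1}-Z_t$.
5. Set $\Theta_t=0$ in a short phase and $\Theta_t=\mu(M_{t+1}+\mu I)^{-1}$ in a long one. Put $D_t'=D_t-\Theta_tD_t\Theta_t$ and query $K[Y_t+D'_t/n]$. Let $U_{t+1}$ be whichever of $U_t$ and $Y_t+D_t'/n$ has the smaller $\tilde g$.
6. Output the queried matrix $K^+$ with the smallest $g$, and $\bar X=\sum_ta_tX_t/\sum_ta_t$.

Step 5 keeps the part of $D_t$ that involves directions where enough curvature has accumulated. Step 3 limits the loss in the remaining directions.

### C. Convergence Analysis

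A phase either decreases $g$ substantially or certifies that little decrease is possible.

**Lemma 6.** *Algorithm 1 makes $3n+1$ queries. With $\Lambda=g(K_c)-g(K^+)$ and an absolute constant $c_1$,*
$$\min_{\mathcal B}\varphi_{\bar X}\ge g(K_c)-3\Lambda-c_1\min\{N/n^2,\ N^2/n^3\}.\tag{10}$$

*Proof:* See Appendix E.

**Algorithm 2: Accelerated best response method**

1. Set $K=I$ and $\xi=N$.
2. Set $\delta=\xi/(4N)$ and $K_c=(1-\delta)K+\delta I$. Run Algorithm 1 with the least $n$ such that $c_1\min\{N/n^2,N^2/n^3\}\le\xi$. Replace $K$ by $K^+$.
3. If $\Lambda\ge\xi$, return to Step 2.
4. If $\xi>10^{-5}\epsilon$, halve $\xi$ and return to Step 2.
5. Output $K$ and a maximizer $\hat X$ of $C_s(X)$ over $0\preceq X\preceq\bar X$.

The last step needs no query, and has a closed-form solution [22].

**Theorem 7.** *For every channel with $N_r,N_e\le m$, every set (2) and every $0<\epsilon\le1$, Algorithm 2 returns $K\in\mathcal K$ and $\hat X\in\mathcal X$ with*
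$$g(K)-\epsilon\le C_s(\hat X)\le C_s\le g(K).$$
*Its number of best response queries is*
$$O\big(\sqrt m\ln(2m)+\min\{(m/\epsilon)^{1/2},(m^2/\epsilon)^{1/3}\}\big).$$

*Proof:* See Appendix F.

**Corollary 8.** *Let $m\ge3$ and $m^{-4}\le\epsilon\le1/\ln^2m$. The least number of best response queries with which a deterministic method estimates $C_s$ within $\epsilon$, on all instances with $N_r,N_e\le m$, is $\Theta(\nu)$, where*
$$\nu=\min\{(m/\epsilon)^{1/2},(m^2/\epsilon)^{1/3}\}.$$

*Proof:* In this range $\sqrt m\ln(2m)=O(\nu)$, so Theorem 7 gives the upper bound. Since $\nu\le m^2$, Theorem 2 applies with $n=\lfloor c\nu\rfloor$ for a small absolute $c$, and gives a difference greater than $2\epsilon$. If this $n$ is zero, then $\nu=O(1)$, and one query is certainly needed. ∎

## V. Conclusion

For $m^{-4}\le\epsilon\le1/\ln^2m$, the worst-case number of best responses can be reduced from the $\Omega(m/\epsilon)$ of the PBRA to order $\min\{(m/\epsilon)^{1/2},(m^2/\epsilon)^{1/3}\}$, and no deterministic method does better. The same lower bound holds for DC steps, where we have no matching method. The results count exactly solved subproblems, and the constants are large, so they make no claim about running time on small arrays. Randomized methods, mixed queries, and lower bounds for arbitrary methods without IPCs are not settled here.

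## Appendix

### A. Proof of Lemma 1

Here $C_s=0$. Suppose $K_n$ has off-diagonal block $\alpha_nI$ with $0\le\alpha_n<1$. Then $f(K_n,X)$ is the sum of $\ln(1+2x/(1+\alpha_n))-\ln(1+x)$ over the eigenvalues $x$ of $X$. This function is increasing and strictly concave, so $X_n=I$.

The update is characterized by $(K_{n+1}^{-1})_o=((K_n+HH^\dagger)^{-1})_o$. Thus $K_{n+1}$ has the same form, with
$$\frac1{1-\alpha_{n+1}}-\frac1{1+\alpha_{n+1}}=\frac1{1-\alpha_n}-\frac1{3+\alpha_n}.$$
It follows that $\alpha_{n+1}>0$ and, by induction, that $1/(1-\alpha_n)\le n+1$. Therefore
$$g(K_n)=m\ln\Big(1+\frac{1-\alpha_n}{2(1+\alpha_n)}\Big)\ge m\ln\Big(1+\frac1{4n+2}\Big)\ge\frac m{4n+3}.\qquad∎$$

### B. Proof of Theorem 2

We may assume that exactly $n$ queries are made. Let $h_0=\lfloor m/17\rfloor$, so that $2n\le h_0^2$, and set
$$k=\min\{2n,h_0\},\quad d=\lceil2n/k\rceil\le k,\quad b=\lfloor h_0/k\rfloor,\quad h=kb.$$
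Fix a simple $d$-regular bipartite graph with sides $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. It has $kd\in[2n,4n]$ edges. A *signed edge* $e$ is an edge $\{a,a'\}$ together with a sign $\sigma=\pm1$. Its matrix is
$$T_e=(\mathbf e_a+\sigma\mathbf e_{a'})(\mathbf e_a+\sigma\mathbf e_{a'})^\dagger\otimes I_b,$$
so that $\|T_e\|=2$, $\|T_e\|_F=2\sqrt b$ and $\operatorname{tr}T_e=2b$.

At query $i$ we will select a signed edge $e_i$ whose underlying edge is still unused. Let $B$ be the signed adjacency matrix of $e_1,\dots,e_n$, tensored with $I_b$. Since the graph is bipartite,
$$\|B\|\le d,\quad\operatorname{tr}(T_{e_i}B)=2b,\quad\operatorname{tr}(T_{e_i}B^2)\le2db,\quad\|B\|_F^2\le kdb.\tag{11}$$
Put
$$\eta=\frac{10^{-6}}{nd},\qquad\gamma=1400\eta^2b,\qquad\text{so that}\quad(n+1)\gamma\le0.003\,\frac{\eta b}d.\tag{12}$$
We will obtain a capacity difference of at least $\eta b/(120d)$. This suffices, because $b/(nd^2)$ is at least $h_0/(4n^2)$ if $k=2n$, and at least $h_0^2/(16n^3)$ otherwise.

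**1) Best response queries.** Take $N_r=17h$, $N_e=h$ and $H=I_{18h}$. For a scalar $c$ and a $2h\times2h$ matrix $S$, let
$$X(c,S)=\operatorname{diag}\big((1-\tfrac c{8h})I_{16h},\,S\big).$$
Let $\mathcal D=[0,(n+1)\gamma]\times\operatorname{conv}\{\eta T_e\}$. Given $K$ and $v=(c,S)\in\mathcal D$, define
$$\rho(v)=\max\{f(K,X(c+2\operatorname{tr}R,\,S+R)):\ R\succeq0,\ c+2\operatorname{tr}R\le8h\}.$$
The variable $R$ keeps the gradient bounded even when $K$ is nearly singular.

*Gradient bounds.* Fix a maximizer $R$. Let $X$ be the resulting covariance, and let $sI$ be its leading block, so that $0\le s\le1$. With $\Psi=(K+X)^{-1}$, the gradient of $f(K,\cdot)$ at $X$ is
$$G=\Psi-\operatorname{diag}\big(0,(I+H_eXH_e^\dagger)^{-1}\big).$$
Block inversion shows that $G\succeq0$. Denote its diagonal blocks of sizes $16h$ and $2h$ by $G_p$ and $G_S$, and let $p=\operatorname{tr}G_p/(16h)$. Since $G_p$ is the leading block of $\Psi$, we have $G_p\succeq I/(1+s)$. Hence $p\ge1/2$.

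The derivative of the objective in a direction $R'$ is $\operatorname{tr}(G_SR')-4p\operatorname{tr}R'$. Shrinking $R$ is feasible, so
$$4p\operatorname{tr}R\le\operatorname{tr}(G_SR)\le\operatorname{tr}(\Psi\operatorname{diag}(0,R))\le2h.$$
The last step holds because $\operatorname{diag}(0,R)\preceq\Psi^{-1}$ has rank at most $2h$. Thus $\operatorname{tr}R\le h$ and, as $c\le h$, we get $s\ge5/8$.

Increasing $R$ is therefore feasible too. Consequently $G_S\preceq4pI$ and $\operatorname{tr}(G_SR)=4p\operatorname{tr}R$. Also $G_p\preceq I/s$, since $K+X\succeq\operatorname{diag}(sI,0)$. It follows that $\|G\|\le\|G_p\|+\|G_S\|\le8$ and $\|\Psi\|\le9$.

For $v'=(c',S')$, let $\pi(v')=\operatorname{tr}(GX(v'))$. This function is affine, with slope $-2p\le-1$ in $c'$. For every $R'\succeq0$,
$$\operatorname{tr}\big(GX(c'+2\operatorname{tr}R',S'+R')\big)\le\pi(v'),\qquad\operatorname{tr}(GX)=\pi(v).\tag{13}$$
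We claim that for all $v'\in\mathcal D$,
$$-\gamma\le\rho(v')-\rho(v)-\pi(v')+\pi(v)\le0.\tag{14}$$
The upper bound follows from concavity and (13). For the lower bound, keep $R$ fixed. The covariance changes by $E=X(v')-X(v)$, where $\|E\|\le4\eta$ and $\|E\|_F^2\le17\eta^2b$. Eve's term in $f$ is convex, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. So $f$ changes by at least $\operatorname{tr}(GE)-81\|E\|_F^2\ge\operatorname{tr}(GE)-\gamma$.

*The answers.* At query $i$, form $\rho$ from the submitted $K$. Among signed unused edges, choose $e_i$ to maximize $\rho(i\gamma,\eta T_e)$, and put $v_i=(i\gamma,\eta T_{e_i})$. Let $v$ maximize $\rho$ on $\operatorname{conv}\{v_1,\dots,v_i\}$. Return the corresponding covariance $X_i$, and let $G_i$ and $\pi$ be as above.

First-order optimality gives $\pi(v_j)\le\pi(v)$ for $j\le i$. For any candidate $e$ at this step and any $j>i$, the slope of $\pi$ and (14) give
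$$\pi(j\gamma,\eta T_e)\le\pi(i\gamma,\eta T_e)-\gamma\le\pi(v_i)\le\pi(v).\tag{15}$$
By (13), every answer therefore lies in
$$\mathcal X'=\{X\succeq0:\ \operatorname{tr}X\le18h,\ \operatorname{tr}(G_iX)\le\operatorname{tr}(G_iX_i),\ i=1,\dots,n\}.$$
By concavity, $X_i$ is a correct answer for any subset of $\mathcal X'$ that contains it.

*The two capacities.* Some edge $\{a,a'\}$ with $a\le k$ is never used. Apply (15) to both of its signs with $j=n+1$, average, and delete the power on Eve's group $a'$. Since $G_i\succeq0$, this shows that $X((n+1)\gamma,\eta\,\mathbf e_a\mathbf e_a^\dagger\otimes I_b)\in\mathcal X'$. This covariance leaks nothing to Eve, so the capacity for $\mathcal X'$ is at least
$$16h\ln\Big(2-\frac{(n+1)\gamma}{8h}\Big)+b\ln(1+\eta)\ge16h\ln2+\eta b-3(n+1)\gamma.$$

Next let $z=1/(4d)$ and $K_*=\operatorname{diag}(I_{16h},I+zB)\in\mathcal K$. The gradient of $f(K_*,\cdot)$ at $X(0,0)$ is $G_*=\operatorname{diag}(I/2,P)$, where
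$$0\preceq P=(I+zB)^{-1}-\operatorname{diag}(0,I_h)\preceq2I.$$
From $(I+zB)^{-1}\preceq I-zB+2z^2B^2$ and (11), we get $\operatorname{tr}(PT_{e_i})\le b(1-z)$. Since $\operatorname{tr}(G_*X(c,S))=8h-c+\operatorname{tr}(PS)$, every answer satisfies the IPC
$$\operatorname{tr}(G_*X)\le8h+\eta b(1-z).$$
Add this constraint to $\mathcal X'$ to obtain $\mathcal X''$. On $\mathcal X''$, concavity gives
$$C_s(X)\le f(K_*,X)\le16h\ln2+\eta b(1-z).$$
By (12), the two capacities differ by at least $\eta b/(5d)$.

**2) DC queries.** Let $\beta=6\eta/k$, $H_b=\operatorname{diag}(I_h,\sqrt{1+\beta}\,I_{2h})$ and $H_e=[0\ \ I_{2h}]$. This channel is degraded. Write $X_p$ and $S$ for the diagonal blocks of $X$ of sizes $h$ and $2h$. Impose $\operatorname{tr}X\le4h$, the PAPCs $S_{aa}\le1$, and temporarily $S\preceq2I$. For a signed edge $e$ and a level $j\le n+1$, consider the IPC
$$\operatorname{tr}X_p+\eta\operatorname{tr}(T_e(S-I))\le h+j\gamma.\tag{16}$$
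Any one of these, together with the PAPCs, implies the SPC.

*The answers.* At query $i$, let $S^\circ$ maximize $\chi(S)=\ln|I+(1+\beta)S|-\operatorname{tr}(\Gamma S)$ subject to $0\preceq S\preceq2I$ and the PAPCs. Among signed unused edges, choose $e_i$ to maximize $\operatorname{tr}(T_eS^\circ)$. Add (16) for $(e_i,i)$, and return the maximizer $X_i$ under the constraints imposed so far.

By Fischer's inequality and concavity, $X_i=\operatorname{diag}(s(S_i)I,S_i)$, where
$$s(S)=1+h^{-1}\min_{j\le i}\big[j\gamma-\eta\operatorname{tr}(T_{e_j}(S-I))\big]>0$$
and $S_i$ maximizes $\chi(S)+h\ln(1+s(S))$. In the Frobenius norm, the first term is $\frac19$-strongly concave, and the second is concave and $2\eta\sqrt b$-Lipschitz. Hence $\|S_i-S^\circ\|_F\le18\eta\sqrt b$. For every candidate $e$,
$$\eta\operatorname{tr}((T_e-T_{e_i})S_i)\le72\eta^2b\le\gamma.$$
So $X_i$ satisfies (16) for every candidate $e$ and every $j>i$.

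Let $\mathcal X'$ be the final constraint set. Obtain $\mathcal X''$ by adding (16) at level $n+1$ for both signs of every edge that was never used. All answers are correct for both sets.

*The two capacities.* Put $\kappa(x)=\ln(1+(1+\beta)x)-\ln(1+x)$ and $C_0=h\ln2+2h\kappa(1)$. The function $\kappa$ is concave, $\kappa'(1)\ge\beta/6=\eta/k$, and $|\kappa''(x)|\le2\beta$ for $x\ge1/2$.

With $z=1/(24d)$, the matrix $\operatorname{diag}((1+2\eta zb/h)I,\ I-zB)$ belongs to $\mathcal X'$. By (11) and $\operatorname{tr}B=0$, its secrecy rate is at least
$$C_0+\tfrac12\eta zb-\beta z^2kdb=C_0+\frac{\eta b}{96d}.$$

At least $kd/2$ edges are never used, and each vertex meets at most $d$ of them. Averaging their constraints and using $S_{aa}\le1$ gives, on $\mathcal X''$,
$$\operatorname{tr}X_p-h\le(n+1)\gamma+(2\eta/k)\operatorname{tr}(I-S).$$
Fischer's inequality and concavity then give
$$C_s(X)\le C_0+\tfrac12(\operatorname{tr}X_p-h)-\kappa'(1)\operatorname{tr}(I-S)\le C_0+\tfrac12(n+1)\gamma.$$
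By (12), the two capacities differ by at least $\eta b/(120d)$.

It remains to remove the constraint $S\preceq2I$. Each subproblem satisfies Slater's condition, so this constraint has a Lagrange multiplier $W_i\succeq0$ at query $i$. In both sets, replace it by the $n$ weaker IPCs $\operatorname{tr}(W_iS)\le2\operatorname{tr}W_i$. Each $X_i$ still satisfies its optimality conditions, and the upper bound for $\mathcal X''$ did not use $S\preceq2I$. ∎

### C. Proof of Lemma 4

For $s\in[0,1]$, let $A_s=(I-Y)^{-1}-sG$. By (6) and (7),
$$\varphi_X(Y+E)-\varphi_X(Y)=\ln|I-A_1E|-\ln|I-A_0E|.$$
Whenever $\|A_s\|\|E\|<1$ for all $s$, differentiation in $s$ gives
$$\varphi_X(Y+E)-\varphi_X(Y)=\operatorname{tr}(GE)+\operatorname{tr}(GE\Omega E),\qquad\Omega=\int_0^1(I-A_sE)^{-1}A_s\,ds.\tag{17}$$
The matrix $\Omega$ is Hermitian.

Under the hypotheses, $\|A_s\|\le1/(1-r)$ and $\|E\|\le2r$. Neumann series give
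$$\|G-(I-A)\|\le3r,\qquad\|\Omega-(I-G/2)\|\le4r.$$
Hence $\|G\|\le2.03$ and, as $A_d\succeq0$, also $G_d\preceq1.03I$. Both $G_d+G_o=G$ and $G_d-G_o=JGJ$ are positive semidefinite, so $\|G_o\|\le1.03$. Using $G_o/2\preceq(I+G_o^2)/4$, we obtain
$$\tfrac16I-\tfrac14G_o^2\preceq\Omega\preceq2I.$$
Together with $\operatorname{tr}(GE^2)=\operatorname{tr}(G_dE^2)$, this proves (8).

Now let $X$ be a best response to $K=K[Y]$. Put $K'=K[Y+E]$, $\Psi=(K+\Sigma)^{-1}$ and $\Delta=\Psi^{1/2}(K'-K)\Psi^{1/2}$. Joint concavity and the optimality of $X$ give $g(K')+\ln|K'|\le g(K)+\ln|K|+\operatorname{tr}\Delta$. Equivalently,
$$g(K')-f(K',X)\le\operatorname{tr}\Delta-\ln|I+\Delta|.\tag{18}$$
To bound $\Delta$, consider
$$\Delta'=K^{1/2}K'^{-1}K^{1/2}-I=K^{1/2}F(I-Y-E)^{-1}E(I-Y)^{-1}FK^{1/2}.$$
Since $FKF\preceq2Q(Y)^{-1}$, the norm of $\Delta'$ is at most $2.1$ times that of $E$, in both the spectral and the Frobenius norm. Since $\Psi\preceq K^{-1}$, each norm of $\Delta$ is at most that of $(I+\Delta')^{-1}-I$, and hence at most $2.2$ times that of $E$. The right side of (18) is thus at most $\|\Delta\|_F^2\le5\|E\|_F^2$. Adding (8) proves (9). ∎

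### D. Proof of Lemma 5

Apply (17) at $Y=0$, where it holds for all $E\in\mathcal L$ with $\|E\|<1$. Here $G=I-A$, so $0\preceq G\preceq(2-\delta)I$ and $G_d\preceq I$. Also $-I\prec A_s=I-sG\preceq I$.

Move $E$ along the segment to $-I$. The Hermitian matrix $S=(I-A_sE)^{-1}A_s$ remains defined, and it decreases, because its differential is $S\,(dE)\,S$. Therefore $S\succeq I-(2I-sG)^{-1}$, and
$$\Omega\succeq\omega(G),\qquad\omega(x)=\int_0^1\Big(1-\frac1{2-sx}\Big)ds=1+\frac{\ln(1-x/2)}x.$$
The function $\omega$ is decreasing, and $\omega(3/2)>1/14$. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue above $3/2$. Then $\Omega\succeq I/14-\ln(2/\delta)\Pi$, so
$$\varphi_X(E)-\varphi_X(0)\ge\operatorname{tr}\big(G(E+E^2/14)\big)-2\ln(2/\delta)\operatorname{rank}\Pi.$$

By (8) applied to $r_0E\in\mathcal B$, the trace term is at least $(\varphi_X(r_0E)-\varphi_X(0))/r_0\ge-\xi/r_0$. By (8) applied to $-r_0G_o\in\mathcal B$, we have $\|G_o\|_F^2\le2\xi/r_0$. Finally, $G_o\succeq G-I$ has at least $\operatorname{rank}\Pi$ eigenvalues above $1/2$. Thus $\operatorname{rank}\Pi\le\lfloor8\xi/r_0\rfloor$. ∎

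### E. Proof of Lemma 6

The matrices $\Theta_t$ are block diagonal contractions. Hence $D_t'\in\mathcal L$ and $\|Z_t+D_t'\|\le5r_0=r/2$. By induction, $\|U_t\|,\|Y_t\|\le r/2$. Every queried point thus has norm at most $r$, and Lemma 4 applies. Write $g^+=g(K^+)$ and $\sigma_t=\|G_{t,o}\|_F^2$.

**1) Function values.** Define
$$u_t=\ell_t(Y_t+D_t'/n)+\frac L{n^2}\|D_t'\|_F^2,\qquad w_t=\ell_t(Z_t+D_t')+\frac Ln\|D_t'\|_F^2.$$
By (9), $u_t\ge\tilde g(U_{t+1})$. The second query in Step 2 and (9) give $\tilde g(Y_t)\ge g^++\sigma_t/(2L)$. Completing the square,
$$u_t\ge\tilde g(Y_t)-\frac{\sigma_t}{4L}\ge g^++2r^2\sigma_t.$$
By (8), $\ell_t(U_t)\le\tilde g(U_t)+(r/n)^2\sigma_t$. Since $\ell_t$ is affine, $w_t=u_t+(n-1)(u_t-\ell_t(U_t))$. As $\tilde g(U_t)$ is nonincreasing, we conclude that
$$w_t\ge g^++r^2\sigma_t-n\big(\tilde g(U_t)-\tilde g(U_{t+1})\big).\tag{19}$$

**2) Growth of the model.** The quadratic part of $\psi_t$ is $\operatorname{tr}(M_tY^2)$, and $Z_t$ minimizes $\psi_t$ on the convex set $\mathcal B$. Hence
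$$\psi_{t+1}(Z_{t+1})-\psi_t(Z_t)\ge\operatorname{tr}(M_tD_t^2)+a_t\ell_t(Z_{t+1})\ge a_tw_t+\zeta_t,\tag{20}$$
where
$$\zeta_t=\operatorname{tr}(M_tD_t^2)-\frac Ln\|D_t'\|_F^2+a_t\operatorname{tr}(\Theta_tG_t\Theta_tD_t).$$
We claim that $\zeta_t\ge-144\tau^2$. In a short phase this is immediate from $M_t\succeq\mu I$.

In a long phase $\mu_0\le\mu$, so $\hat M_t^{1/2}\succeq3\tau I$. By operator monotonicity, $\hat M_{t+1}^{1/2}-\hat M_t^{1/2}$ is positive semidefinite. Its trace, and hence its norm, is at most $\tau$. Thus $\|\hat M_{t+1}^{1/2}x\|\le\frac43\|\hat M_t^{1/2}x\|$ for every vector $x$, and so $\hat M_{t+1}\preceq2M_t$.

Write $\hat M=\hat M_{t+1}$, drop the subscript $t$ on $D,D',G,\Theta$, and put $v=(\operatorname{tr}(\hat MD^2))^{1/2}$. We bound the three terms of $\zeta_t$ in turn.

- The first term is at least $v^2/2$.
- We have $D'=(I-\Theta)D+\Theta D(I-\Theta)$ and $(I-\Theta)^2\preceq I-\Theta=\hat M/\mu$. Therefore $\frac Ln\|D'\|_F^2\le4Lv^2/(n\mu)=v^2/4$.
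- The matrix $\Theta$ commutes with $\hat M$, and both are block diagonal. Since $G\succeq0$,
$$|\operatorname{tr}(\Theta G\Theta D)|\le\|\hat M^{-1/4}\Theta G\Theta\hat M^{-1/4}\|_F\,\|\hat M^{1/4}D\hat M^{1/4}\|_F\le v\operatorname{tr}(\hat M^{-1/2}\Theta^2G_d).$$
The function $\Phi$ is concave, with gradient $\frac12\hat M^{-1/2}\Theta^2$ at $M_{t+1}$. So Step 3 ensures that $a_t\operatorname{tr}(\hat M^{-1/2}\Theta^2G_d)\le12\tau$.

Hence $\zeta_t\ge v^2/4-12\tau v\ge-144\tau^2$, as claimed.

**3) Summation.** In a long phase, each step with $a_t<1$ raises $\Phi$ by exactly $\tau$. The values $\Phi(M_t)$ are nondecreasing and lie between $0$ and $N\sqrt\mu=n\tau/2$. So in either kind of phase, $a=\sum_ta_t\ge n/2$.

For $Y\in\mathcal B$, concavity in $X$, followed by (8), (20) and (19), gives
$$a\,\varphi_{\bar X}(Y)\ge\psi_n(Y)-\mu_0r_0^2N-r^2\sum_ta_t\sigma_t\ge a\,g^+-n\Lambda-144n\tau^2-\mu_0r_0^2N.$$
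Dividing by $a$, we obtain
$$\varphi_{\bar X}(Y)\ge g(K_c)-3\Lambda-288\tau^2-2\mu_0r_0^2N/n.$$
The last two terms are $O(N/n^2)$ when $n<9N$, and $O(N^2/n^3)$ when $n\ge9N$. This proves (10). ∎

### F. Proof of Theorem 7

Call the phases that share a value of $\xi$ a *level*. A level ends when $\Lambda<\xi$. At that point (10) gives $\varphi_{\bar X}\ge g(K_c)-4\xi$ on $\mathcal B$, while $\varphi_{\bar X}(0)\le g(K_c)$ because $\bar X\in\mathcal X$. Lemma 5 and $g(K)\le g(K_c)$ yield
$$g(K)-C_s\le g(K)-\inf_{K'}f(K',\bar X)\le4004\xi+2\ln(8N/\xi)\lfloor32000\xi\rfloor.\tag{21}$$
The right side is always $O(\xi\ln N)$, and it is $O(\xi)$ once $\xi<1/32000$.

By (4), forming $K_c$ increases $g$ by at most $\xi/2$. Every phase that does not end its level therefore decreases $g(K)$ by at least $\xi/2$. Initially $g(I)-C_s\le N\ln2$, by (4) and $K\preceq2I$. Together with (21), this shows that each level has $O(\ln N)$ phases, and only $O(1)$ phases when $\xi<1/64000$.

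A phase uses $O(\min\{(N/\xi)^{1/2},(N^2/\xi)^{1/3}\})$ queries. Summing geometric series, the levels with $\xi\ge1/64000$ use $O(\sqrt N\ln N)$ queries. The remaining levels use $O(\min\{(N/\epsilon)^{1/2},(N^2/\epsilon)^{1/3}\})$. Since $N\le2m$, this is the stated count.

At termination, (21) gives $\inf_{K'}f(K',\bar X)\ge g(K)-\epsilon$. Take a dense sequence of unit vectors $x_l$, and apply (3) to the sets
$$\{X\succeq0:\ \operatorname{tr}X\le\operatorname{tr}\bar X,\ x_l^\dagger Xx_l\le x_l^\dagger\bar Xx_l,\ l\le j\},\qquad j=1,2,\dots$$
Each contains $\bar X$, so each has capacity at least $g(K)-\epsilon$. These compact sets decrease to $\{0\preceq X\preceq\bar X\}$, and therefore $C_s(\hat X)\ge g(K)-\epsilon$. Finally, $\hat X\in\mathcal X$ because $\hat X\preceq\bar X$ and every $W_l\succeq0$. ∎
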